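# Polynomial-time sure screening at nearly the minimax sample size for linear classification with log-concave predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Screening theory for binary classification usually assumes that the chosen index already sees every important predictor. We determine the cost of screening when neither this assumption nor a link function is available. The predictors are centered and log-concave, with an unknown well-conditioned covariance matrix. The Bayes boundary is a hyperplane through the origin with an $s$-sparse unit normal vector, and the labels satisfy a margin condition with an arbitrary exponent $\alpha>0$. Given $s$ and $\tau$, a polynomial-time procedure retains every coefficient of size at least $\tau$. It uses $s\log p\,\tau^{-1-2/\alpha}$ observations and keeps at most $\min(s,\tau^{-2})$ predictors, both up to powers of $\log n$. For $3\le s\le p/40$ and $\tau\le\lceil\log_2 n\rceil^{-4}$, we prove a corresponding lower bound for all procedures, with $\log(p/s)$ in place of $\log p$. Estimation behaves differently: for $\alpha\le1/2$ and $p\ge s^2$, low-degree statistics need nearly $s^2$ observations to distinguish directions at a constant distance.

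**Keywords:** ultrahigh-dimensional data; linear projection; feature screening; margin condition; minimax sample size

**Mathematics Subject Classification:** 62H30, 62C20

## 1. Introduction

A screening procedure reduces a very large set of predictors to a short list that still contains the important ones. Fan and Lv [2] developed this idea for linear regression. For classification, Mai and Zou [3] and Cui et al. [4] ranked predictors by distances between conditional distribution functions. Zhao and Li [5] used marginal score tests, and Barut et al. [6] conditioned on predictors known to be active. Lai et al. [1] brought scores and conditioning to Fisher's linear projection. They fix one active predictor, which we call the anchor, and rank the others by the score of Fisher's criterion at the anchor.

These guarantees assume that the population index is large on every active predictor. The assumption can be removed in linear regression and Gaussian discriminant analysis [7, 8], where a parametric model is available. We ask whether fast screening remains possible when only the classification boundary is linear. In that setting a predictor can be as important as the anchor and still have zero score, as Example 2 shows.

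A linear Bayes boundary is the assumption of Manski's binary response model [9], and its difficulty is measured by the margin exponent $\alpha$ [10]. For $\alpha=1$, Mukherjee et al. [11] obtained the rate $(s\log p/n)^{1/3}$, up to logarithms, by penalized maximum score. No polynomial-time algorithm is known for that estimator. Feng et al. [12] gave an efficient method under additional smoothness and curvature assumptions. In learning theory, Zhang et al. [13] treated sparse halfspaces with bounded noise. The sparse algorithm of Zhang and Li [14] requires $\alpha>1$ in our parametrization, and the nonsparse algorithm of Li and Zhang [15] requires $\alpha>1/2$. Neither attains the minimax exponent. Diakonikolas et al. [16] covered every $\alpha$, but their sample size is polynomial in $p$.

In this paper, we show that screening can be done in polynomial time at nearly the minimax sample size, for every $\alpha>0$. We assume centered log-concave predictors with a well-conditioned covariance matrix, and a sparse boundary through the origin. The covariance matrix is unknown, no anchor is supplied, and the coefficients below the screening level may be arbitrarily small. The procedure does not estimate the direction first. It finds a subspace of polylogarithmic dimension that approximates the direction in every coordinate, and it reads the list from that subspace. We also prove that screening must pay a factor $s$ in sample size, which does not appear in marginal screening theory.

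Several ingredients come from earlier work. Localization near a candidate boundary follows [17], and the use of online regret on a band follows [13, 14], here with exponentiated gradient updates [18]. The closest idea is in [16], where a label-weighted second moment matrix and a thin-shell estimate give a subspace that is correlated with the unknown direction. Our additions are a near-null relation whose error is of the order of the bandwidth, and a thresholded iteration that turns this relation into coordinatewise accuracy. The last step peels barycentric spanners [19], in the manner of robust coresets [20]. The lower bounds use hidden-direction constructions in the spirit of [21].

Section 2 gives the procedure and the main theorems. Section 3 contains two analytical examples, and Section 4 concludes. The proofs are in the Appendix.

## 2. Balanced projection feature screening

We observe $n$ independent copies of $(X,Y)\in\mathbb R^p\times\{-1,1\}$, with $p\ge3$. Let $f(x)=E(Y\mid X=x)$, and suppose that the Bayes rule is $\operatorname{sign}(\beta^\top x)$ with $\|\beta\|=1$. For $0<\tau\le1$, the set to be retained is
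$$\mathcal A_\tau=\{j:|\beta_j|\ge\tau\}.$$
This is the whole active set when all nonzero coefficients are at least $\tau$ in absolute value.

Write $L=\lceil\log_2n\rceil$ and $\lambda=\log(np)$. Let $[t]_a$ denote $t$ clipped to $[-a,a]$, and let $\operatorname{soft}_\theta(t)=t-[t]_\theta$, applied coordinatewise to vectors.

### 2.1. Screening method

For any weight $k\ge0$,
$$E\{Yk(X)\beta^\top X\}=E\{k(X)|f(X)|\,|\beta^\top X|\}.\tag{2.1}$$
Let $k$ be supported on a thin band around $v^\top x=0$, and suppose that the score $E\{Yk(X)X\}$ is nearly orthogonal to $\beta-v$. Then (2.1) is small, so the informative labels in the band lie close to the Bayes boundary. This makes $\beta$ almost a null vector of a label-weighted scatter matrix. A vanishing score is therefore itself a source of information.

Steps 1–3 form a *local procedure*. It receives a bandwidth $\xi$ and $L^{13}$ folds of $N$ observations each. It returns a unit vector $\hat u$ and a matrix $Z$ with $p$ rows. The symbol $\hat E$ always denotes an average over a fold not used before.

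**Step 1 (Balancing).** Let $\Lambda=\sqrt{2s}$ and $\eta=\{\lambda/(sN\xi)\}^{1/2}$. Go through the first fold $(X_t,Y_t)$, $t=1,\dots,N$. With $G_t=g_1+\dots+g_{t-1}$, define
$$v_{t,j}=\frac{\Lambda\sinh(\eta\Lambda G_{t,j})}{\sum_{l=1}^p\cosh(\eta\Lambda G_{t,l})},\qquad u_t=\frac{v_t}{\|v_t\|},$$
taking $u_t=e_1$ if $v_t=0$.

- If $\|v_t\|\le2$, set $k_t(x)=\mathbf 1(|u_t^\top x|\le\xi)$ and $g_t=Y_tk_t(X_t)X_t$.
- If $\|v_t\|>2$, set $k_t=0$ and $g_t=-\xi u_t$.

Let $\hat u$ be a leading unit eigenvector of $N^{-1}\sum_tu_tu_t^\top$, and put
$$\phi(x)=\frac1{2\xi N}\sum_{t=1}^Nk_t(x)\,v_t^\top x.$$

**Step 2 (Contracting).** Compute $\hat m=\hat E\{Y\phi(X)\}$, and return an empty $Z$ if $\hat m\le0$. Otherwise start with an empty record of pairs $(q_i,w_i)$ and run trials as follows.

At the start of a trial, let $U$ have the recorded $q_i$ as columns, and let $P=I-UU^\top$. Set $x_j=Pe_j$ and $z_j=U^\top e_j$ for all $j$. The trial has $L^3$ iterations, each using one new fold shared by all $j$. An iteration computes $x_j'=\|x_j\|\,T(x_j/\|x_j\|)$, with $x_j'=0$ if $x_j=0$, where
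$$T(q)=\operatorname{soft}_\theta\Big(q-\frac{1}{L\hat m}\hat E\big\{Y\phi(X)[q^\top X]_{L^2}X\big\}\Big),\qquad\theta=\frac{L\xi}{\sqrt s}.\tag{2.2}$$

- If $\|x_j'\|>(1-L^{-2})\|x_j\|$ for some $j$, record $(x_j/\|x_j\|,\,x_j'/\|x_j'\|)$ for one such $j$ and abandon the trial.
- Otherwise replace $z_j$ by $z_j+U^\top x_j'$ and $x_j$ by $Px_j'$, for all $j$.

If a trial is completed, return the matrix $Z$ with rows $z_j^\top$. If it is abandoned, start another, unless $L^8$ pairs have been recorded. Since $x_j=Px_j$, the recorded $q_i$ are orthonormal.

**Step 3 (Reweighting).** When $L^8$ pairs have been recorded, put
$$Q(x)=\sum_{i=1}^{L^8}(w_i^\top x)(q_i^\top x),\qquad\bar Q=\hat E\,Q(X).$$
Replace $\phi$ by $\phi\cdot[(\bar Q-Q)/L^7]_1$ and go back to Step 2. After $L$ reweightings, stop and return an empty $Z$.

The local procedure uses at most $1+L(L^{11}+2)\le L^{13}$ folds, and $Z$ has fewer than $L^8$ columns. The remaining steps apply it at successive scales.

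**Step 4 (Updating the anchor).** Let $\epsilon=\tau L^{-10}$, $b=\epsilon L^{-4}$ and $M=\lceil\log_2(1/\epsilon)\rceil$. Stage $i=0,\dots,M-1$ has radius $r=2^{-i}$ and uses a new block of $\lfloor n/L\rfloor$ observations. At stage 0, let $J_0=I$ and keep the whole block. At later stages, keep the observations with $|a_i^\top X|\le r$ and let
$$J_i=I+(r^{-1}-1)a_ia_i^\top.$$
Apply the local procedure to the pairs $(J_iX,Y)$, with $\xi=b/r$ and $N=\lfloor nr/L^{15}\rfloor$, to obtain $\hat u_i$ and $Z_i$. If too few observations were kept, take $\hat u_i=e_1$ and $Z_i$ empty. The next anchor $a_{i+1}$ is obtained by keeping the $s$ entries of $J_i\hat u_i$ that are largest in absolute value and normalizing.

**Step 5 (Forming the list).** Let $V$ be the matrix whose columns are $a_1,\dots,a_M$ and the columns of all the $Z_i$. A *spanner* of a finite set of vectors is a linearly independent subset such that every vector of the set is a combination of its members with coefficients in $[-2,2]$. One can be computed in polynomial time [19].

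Let $s_0=\min(s,\lfloor\epsilon^{-2}\rfloor)$. Repeat the following $s_0+1$ times: find a spanner of the remaining rows of $V$ and remove it. The screened set $\hat{\mathcal A}$ consists of the indices of the removed rows.

The procedure takes a number of real arithmetic operations polynomial in $n$ and $p$. Its only inputs besides the data are $s$ and $\tau$.

### 2.2. Sure screening property

Fix $K\ge20$ and $\alpha>0$. We use the following conditions.

- **C1.** $X$ has a log-concave density, mean zero, and a covariance matrix with eigenvalues in $[1/K,K]$.
- **C2.** There is a unit vector $\beta$ with at most $s$ nonzero entries such that $f(X)\beta^\top X\ge0$ almost surely.
- **C3.** $P\{|f(X)|\le t\}\le(Kt)^\alpha$ for all $t>0$.

The function $f$ need not be continuous, and it may depend on all $p$ predictors. In both theorems, $n$ exceeds a constant depending only on $K$ and $\alpha$.

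**Theorem 1.** *(Sure Screening Property and Model Size) Assume C1–C3 and*
$$n\ge s\log p\;\tau^{-1-2/\alpha}L^{38+28/\alpha}.\tag{2.3}$$
*Then $V$ has at most $L^9$ columns and $|\hat{\mathcal A}|\le2L^9\min(s,L^{20}\tau^{-2})$. With probability at least $1-1/n$,*
$$\min_x\|\beta-Vx\|_\infty\le\tau L^{-10}\qquad\text{and}\qquad\mathcal A_\tau\subset\hat{\mathcal A}.\tag{2.4}$$

**Theorem 2.** *(Minimum Sample Size) Let $3\le s\le p/40$ and $\tau\le L^{-4}$, and suppose that*
$$n\le H\,\tau^{-1-2/\alpha}L^{-7-8/\alpha},\qquad H=s\log(p/s).\tag{2.5}$$
*For every possibly randomized procedure that selects a set $\tilde{\mathcal A}$ of at most $d$ predictors, there is a distribution satisfying C1–C3, with $X\sim N(0,I_p)$, such that*
$$P(\mathcal A_\tau\subset\tilde{\mathcal A})\le 2d/p+2L^{-1/2}.$$
*If also $s\tau^2\le1/4$ and (2.5) holds with $H=s$, the distribution can be chosen so that every nonzero coefficient is at least $\tau$ in absolute value.*

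**Remark 1.** Let $s\asymp n^{\sigma}$, $\log p\asymp n^{\zeta}$ and $\tau\asymp n^{-\kappa}$, with positive exponents. If
$$\sigma+\zeta+\kappa(1+2/\alpha)<1,$$
then sure screening is possible in polynomial time, with fewer than $n/\log n$ predictors. If the left side exceeds 1, no procedure that keeps $o(p)$ predictors has a worst-case success probability bounded away from zero. The computational and statistical boundaries thus coincide. The model size in Theorem 1 is also optimal up to logarithms, because $\mathcal A_\tau$ can have $\min(s,\lfloor\tau^{-2}\rfloor)$ elements.

**Remark 2.** If C3 is replaced by the bounded noise condition $|f|\ge h$, the same proof gives Theorem 1 under $n\ge s\log p\,L^{38}/(\tau h^2)$.

## 3. Analytical examples

**Example 1 (Heteroskedastic binary response).** Let $X$ satisfy C1, and let $Y=\operatorname{sign}(\beta^\top X+\varepsilon)$ with $\beta$ an $s$-sparse unit vector. Suppose that, given $X$, the error has median zero and a density of at least $c_0$ on $[-c_0,c_0]$. Then $|f(x)|\ge2c_0\min(|\beta^\top x|,c_0)$, so C2 and C3 hold with $\alpha=1$ and a suitable $K$.

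This covers the logistic and probit designs of [1], and it allows the error distribution to change arbitrarily with $X$ subject to these two requirements. Theorem 1 applies with $s\log p\,\tau^{-3}$ observations, up to logarithms. Theorem 2 concerns the full class C1–C3 and does not rule out faster screening in a submodel.

**Example 2 (Screening without estimation).** Let $X\sim N(0,I_p)$ and $\alpha\le1/2$. For $t>0$, define
$$F(t,z)=\frac{\min(t^2,1)}{10}\Big\{\operatorname{sign}(t+z)+\frac{2\cdot\mathbf 1(-t<z<0)}{e^{t^2/2}-1}\Big\},$$
and extend it by $F(-t,-z)=-F(t,z)$. For a unit vector $u\perp e_1$ and $W\sim N(0,1)$, put
$$f_u(x)=F(x_1,u^\top x),\qquad f_0(x)=EF(x_1,W).$$
The Bayes directions are $(e_1+u)/\sqrt2$ and $e_1$, respectively. The Appendix checks C3 and shows that $E\{WF(t,W)\}=0$ for every $t$.

When $u=e_2$, Fisher's direction is therefore $e_1$. The index of [1] with anchor $X_1$ is zero for $X_2$, although $\beta_2=\beta_1$. When $u$ is spread over many coordinates, the example obstructs estimation.

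**Proposition 1.** *Let $s\ge2$ and $p\ge s^2$. Draw $u$ uniformly among the vectors with $s-1$ entries equal to $\pm(s-1)^{-1/2}$, all outside the first coordinate, and zeros elsewhere. Let $E_1$ refer to $n$ observations from $f_u$, and let $E_0$ refer to $n$ observations from $f_0$. Let $R$ be a sum of square-integrable functions of at most $D$ observations each, for instance a polynomial of degree $D$. If $4nD\le(s-1)^2$, then*
$$|E_1R-E_0R|\le\frac{2\sqrt{nD}}{s-1}\,\{\operatorname{Var}_0R\}^{1/2}.$$

An estimator of $\beta$ with Euclidean error below $1/3$ would distinguish these two models. Proposition 1 is the usual low-degree evidence [22] that such an estimator needs nearly $s^2$ observations if it is efficient. It is not a proof of hardness for all algorithms. By comparison, take $\alpha=1/2$, $p=s^2$ and $\tau=s^{-1/10}$. Theorem 1 then screens over the whole class with $s^{3/2}$ observations, up to logarithms.

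## 4. Conclusions

Under C1–C3, and in the range of Theorem 2, the sample size for sure screening lies between $s\log(p/s)\,\tau^{-1-2/\alpha}$ and $s\log p\,\tau^{-1-2/\alpha}$, up to powers of $\log n$. The upper bound is attained in polynomial time. It needs no link function, marginal signal condition or known active predictor.

The powers of $\log n$ are large and have not been optimized. The procedure establishes what is possible in principle, and we make no claim about its numerical performance. We have not treated boundaries with an intercept or discrete predictors.

## Appendix: Technical proofs

Positive constants $c,C$ depend only on $K$ and $\alpha$ and may change from line to line. We take $n$ sufficiently large throughout. We use two published facts.

- A centered log-concave density $g$ in dimension at most three, with covariance eigenvalues in $[1/K,K]$, satisfies
$$c\,\mathbf 1(\|z\|\le c)\le g(z)\le Ce^{-c\|z\|};\tag{A.1}$$
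see [23, Theorem 5.14] and [24, Lemma 2].
- A log-concave law in dimension $d$ satisfies the Poincaré inequality $\operatorname{Var}h\le C_PE\|\nabla h\|^2$, with $C_P\le C\log(d+1)\|\operatorname{Cov}\|_{\rm op}$ [25].

Call a law *regular* if it is log-concave and all its one- and two-dimensional orthogonal projections satisfy (A.1). It need not be centered.

**Lemma 1.** *(i) Under C1, $X$ is regular. For a unit vector $a$ and $0<r\le1$, we have $P(|a^\top X|\le r)\ge cr$. Conditionally on this event, $\{I+(r^{-1}-1)aa^\top\}X$ is regular.*

*(ii) Let $X$ be regular, let $u,w$ be unit vectors, and let $0<\xi\le c$. Then $cI\preceq EXX^\top\preceq CI$, $P(|w^\top X|>t)\le Ce^{-ct}$, and*
$$P(|u^\top X|\le\xi)\ge c\xi,\qquad E\big\{\mathbf 1(|u^\top X|\le\xi)e^{c|w^\top X|}\big\}\le C\xi,\tag{A.2}$$
$$P\big(|u^\top X|\le\xi,\ |w^\top X|\le t\{1-(u^\top w)^2\}^{1/2}\big)\le C\xi t.\tag{A.3}$$

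*(iii) Let $X$ be regular, and let $Q$ be a fixed quadratic form as in Step 3. Then*
$$E\big\{|Q-EQ|\,\mathbf 1(|Q-EQ|>L^7/2)\big\}\le n^{-10},\qquad P(|\bar Q-EQ|>L^7/2)\le n^{-10}.$$

*Proof.* (i) Projections preserve log-concavity, so (A.1) shows that $X$ is regular and that $P(|a^\top X|\le r)\asymp r$. Conditioning on a slab and applying a linear map also preserve log-concavity.

Place a given line or plane in a three-dimensional subspace containing $a$, and use $a$ as the first axis. If $g$ is the original density on this subspace, the new density is
$$r\,g(rz_1,z_2,z_3)\,\mathbf 1(|z_1|\le1)\big/P(|a^\top X|\le r).$$
It satisfies (A.1), and so do its projections.

(ii) Integrate (A.1) over a plane containing $u$ and $w$, with $u$ as the first axis. In (A.3), for each $z_1\in[-\xi,\xi]$ the second coordinate is confined to an interval of length at most $2t$.

(iii) Write $Q=X^\top BX$ with $B=\sum_iw_iq_i^\top$. Orthonormality of the $q_i$ gives $\|B\|_F=L^4$. The form depends on a projection of dimension at most $2L^8$, for which $C_P\le C\log L$.

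Let $h=Q-EQ$. The Poincaré inequality for $|h|^{k/2}$ and Hölder's inequality give
$$\|h\|_k^2\le\|h\|_{k/2}^2+\tfrac14C_Pk^2\big\|\,\|\nabla h\|\,\big\|_k^2\qquad(k\ge4).$$
Iterating over powers of two yields $\|h\|_k\le Ck\sqrt{C_P}\,\|\,\|\nabla h\|\,\|_k$ for $k\ge2$. Minkowski's inequality over the rows of $B+B^\top$ bounds the last norm by $CkL^4$. Hence $\|h\|_L\le CL^6\sqrt{\log L}$, and the same bound holds for $\bar Q-EQ$. Markov's inequality with the $L$th moment proves both claims. ∎

In Lemmas 2 and 3, the local procedure receives independent observations with regular $X$. The vector $\beta$ is a unit vector with $\|\beta\|_1\le\sqrt{2s}$ and $f(X)\beta^\top X\ge0$. For some $h\in(0,1]$, we assume
$$P(|f|<th)\le Ct^\alpha\xi\quad(0<t\le1),\qquad\frac1n\le\xi\le L^{-4},\qquad\frac{s\lambda L^7}{\xi h^2}\le N\le n.\tag{A.4}$$
Define
$$\nu=\sqrt{\xi\lambda/N},\qquad\rho=L\sqrt s\,\nu,\qquad\bar k=\frac1N\sum_tk_t,$$
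$$S=E\{\bar k\,|f|\,|\beta^\top X|\},\qquad m(\phi)=E\{Y\phi(X)\}.$$
These expectations are over a new observation. Note that $\nu\ge1/n$ and $\rho/(\xi h)\le L^{-5/2}$. Every weight used by the procedure satisfies $|\phi|\le\bar k\le1$.

**Lemma 2.** *With probability at least $1-2n^{-3}$, at least one of the following holds after Step 1:*

*(a) $\min_\pm\|\hat u\pm\beta\|\le2/L$;*

*(b) $\rho\le S\le4\xi\,m(\phi)$.*

*Proof.* Let $E_t$ denote expectation given the first $t-1$ observations, and let $\bar g_t=E_tg_t$. By (A.4), $\eta\Lambda\le L^{-3}$. The inequality $e^x\le1+x+x^2e^{|x|}$ and (A.2) give, for $\|a\|\le\Lambda$,
$$E_te^{\eta a^\top g_t}\le1+\eta a^\top\bar g_t+C\eta^2s\xi.\tag{A.5}$$
This also holds when $g_t=-\xi u_t$.

Put $\Psi_t=p^{-1}\sum_j\cosh(\eta\Lambda G_{t,j})$. The ratio $\Psi_{t+1}/\Psi_t$ is an average of $e^{\eta a^\top g_t}$ over $a\in\{\pm\Lambda e_j\}$, and the mean of $a$ under the averaging weights is $v_t$. Thus
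$$E_t\Psi_{t+1}\le\Psi_t\exp(\eta v_t^\top\bar g_t+C\eta^2s\xi).$$
Apply Markov's inequality to the resulting supermartingale, and to the one obtained from (A.5) with $a=-\beta$. Since $N\eta^2s\xi=\lambda$, with probability at least $1-2n^{-3}$,
$$\log\Psi_{N+1}\le\eta\sum_tv_t^\top\bar g_t+C\lambda,\qquad\eta\sum_t\beta^\top\bar g_t\le\eta\beta^\top G_{N+1}+C\lambda.$$
Also $\eta\beta^\top G_{N+1}\le\log\Psi_{N+1}+\log(2p)$, because $\|\beta\|_1\le\Lambda$. Therefore
$$\frac1N\sum_t(\beta-v_t)^\top\bar g_t\le\frac{C\lambda}{N\eta}=C\sqrt s\,\nu\le\rho/2.$$
Let $\pi$ be the fraction of steps with $\|v_t\|>2$. Each such step has $(\beta-v_t)^\top\bar g_t\ge\xi$. Using (2.1) for the other steps, we obtain
$$S+\xi\pi\le2\xi\,m(\phi)+\rho/2.\tag{A.6}$$
If $S\ge\rho$, this proves (b).

Suppose that $S<\rho$. Since $m(\phi)\le E\bar k\le C\xi$, (A.6) gives $\pi\le C\xi+\rho/\xi$. Let $\sigma_t=\{1-(u_t^\top\beta)^2\}^{1/2}$, and consider a step with $\|v_t\|\le2$. By (A.2)–(A.4), for a small constant $c_1>0$, the event
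$$|u_t^\top X|\le\xi,\qquad|\beta^\top X|>c_1\sigma_t,\qquad|f|\ge c_1h$$
has probability at least $c\xi$. Hence $E\{k_t|f||\beta^\top X|\}\ge c\xi h\sigma_t$, and
$$\frac1N\sum_t\sigma_t^2\le\pi+\frac{C\rho}{\xi h}\le L^{-2}.$$
The positive semidefinite matrix $N^{-1}\sum_tu_tu_t^\top$ has trace one, and its quadratic form at $\beta$ is at least $1-L^{-2}$. Its nonleading eigenvalues are thus at most $L^{-2}$. It follows that $(\hat u^\top\beta)^2\ge1-2L^{-2}$, which proves (a). ∎

**Lemma 3.** *Condition on a first fold for which (b) holds. With probability at least $1-n^{-3}$, Steps 2 and 3 return a matrix $Z$ with*
$$\min_x\|\beta-Zx\|_\infty\le14L^3\xi.$$

*Proof.* For the current weight $\phi$, write $m=m(\phi)$ and $A=E\{Y\phi(X)XX^\top\}$. Let $\Sigma=EXX^\top$.

*Sampling errors.* Given the past, $\phi$ and the unit vectors $q$ used in (2.2) are fixed, and the next fold is independent of them. By (A.2), $E|\phi(X)X_j|^k\le C^kk!\,\xi$ for integers $k\ge2$. The clipping in (2.2) changes each expectation by at most $n^{-10}$.

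Apply Bernstein's inequality with failure probability $2(np)^{-5}$, noting that $\lambda/N\le\nu$. Take a union bound over at most $L^{13}$ folds and $p^2+1$ averages per fold, and include Lemma 1(iii). With probability at least $1-n^{-3}$, throughout the procedure,
$$|\hat m-m|\le C\nu,\qquad\big\|\hat E\{Y\phi\,[q^\top X]_{L^2}X\}-Aq\big\|_\infty\le CL^2\nu,\qquad|\bar Q-EQ|\le L^7/2.\tag{A.7}$$
We work on this event.

We shall show that each reweighting at least doubles $m$. By induction, we may therefore assume that $\rho\le S\le4\xi m$ for the current weight. This implies
$$m\ge2/n,\qquad\nu/m\le\frac{4\xi}{L\sqrt s},\qquad m/2\le\hat m\le2m.$$

*One iteration.* Since $|\phi|\le\bar k$, every unit vector $q$ satisfies the near-null relation
$$|\beta^\top Aq|\le E\{\bar k|f|\,|\beta^\top X|\,|q^\top X|\}\le L^2S+n^{-10}\le5L^2\xi m.\tag{A.8}$$
Put $\gamma=m/(L\hat m)\in[1/(2L),2/L]$ and $y=(I-\gamma A/m)q$. By (A.7), the argument of the soft threshold in (2.2) differs from $y$ by at most $C\xi/\sqrt s\le\theta$ in each coordinate. Thus each coordinate of $T(q)$ lies between $0$ and the corresponding coordinate of $y$, and
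$$\|T(q)-y\|_\infty\le2\theta,\qquad T(q)^\top y\ge\|T(q)\|^2.\tag{A.9}$$
Combining (A.8) and (A.9) gives
$$|\beta^\top\{T(q)-q\}|\le2\theta\sqrt{2s}+5\gamma L^2\xi\le13L\xi.\tag{A.10}$$

*A completed trial.* The quantity $\beta^\top x_j+z_j^\top U^\top\beta$ initially equals $\beta_j$. An iteration changes it by $\beta^\top(x_j'-x_j)$, which is at most $13L\xi\|x_j\|$ in absolute value by (A.10). The norm $\|x_j\|$ starts at most at one and contracts by the factor $1-L^{-2}$ at every iteration. At the end, for every $j$,
$$|\beta_j-z_j^\top U^\top\beta|\le13L^3\xi+e^{-L}\le14L^3\xi.$$
This is the required bound, with $x=U^\top\beta$. It remains to show that some trial is completed.

*An abandoned trial.* For the recorded pair $(q,w)$, we have $w=T(q)/\|T(q)\|$ and $\|T(q)\|>1-L^{-2}$. So (A.9) gives $w^\top y>1-L^{-2}$. On the other hand, $\|I-\gamma\Sigma\|_{\rm op}\le1-c\gamma$ by Lemma 1(ii). Subtracting,
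$$w^\top(\Sigma-A/m)q\ge c-L^{-2}/\gamma\ge c_2\tag{A.11}$$
for a constant $c_2>0$.

*A reweighting.* Summing (A.11) over the $L^8$ recorded pairs and using (A.7),
$$E\{Y\phi\,(\bar Q-Q)\}=m(\bar Q-EQ)+m\sum_iw_i^\top(\Sigma-A/m)q_i\ge m(c_2L^8-L^7/2).$$
Clipping in Step 3 occurs only where $|Q-EQ|>L^7/2$, and there $|\bar Q-Q|\le2|Q-EQ|$. By Lemma 1(iii), the new weight $\phi'$ satisfies
$$m(\phi')\ge m(c_2L-1/2)-2n^{-10}\ge2m.$$
This completes the induction. Since $m$ starts at no less than $2/n$ and never exceeds one, fewer than $L$ reweightings can occur. Hence a trial is completed. ∎

**Proof of Theorem 1.** Put $h=b^{1/\alpha}$. From (2.3) and $\lambda\le2L\log p$, we get
$$nbh^2\ge2s\lambda L^{22}.\tag{A.12}$$
In particular $b\ge1/n$ and $M\le L$. So there are enough blocks, and $V$ has at most $L^9$ columns. The bound on $|\hat{\mathcal A}|$ follows from Step 5.

Call index $i$ *accurate* if $i=0$ or $\min_\pm\|a_i\pm\beta\|\le2^{-i}$. We claim that if $i<M$ is accurate, then with conditional probability at least $1-n^{-2}$, either $i+1$ is accurate or the first assertion of (2.4) holds.

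Let $r=2^{-i}$ and $\beta'=J_i^{-1}\beta/\|J_i^{-1}\beta\|$. This is the Bayes direction of the transformed observations. It has at most $2s$ nonzero entries, so $\|\beta'\|_1\le\sqrt{2s}$. By Lemma 1(i), the transformed predictors are regular. By Chernoff's bound, at least $nr/L^2$ observations are kept, except with probability $n^{-3}$. Under the conditional law, C3 gives
$$P(|f|<th)\le Ct^\alpha b/r=Ct^\alpha\xi.$$
The other parts of (A.4) follow from (A.12) and $r>\epsilon$. Lemmas 2 and 3 therefore apply to $\beta'$.

At stage 0, case (a) gives $\min_\pm\|a_1\pm\beta\|\le8/L\le1/2$. Here we use that truncation to the $s$ largest entries, and then normalization, each at most double the distance to an $s$-sparse unit vector. Case (b) gives $\min_x\|\beta-Z_0x\|_\infty\le14L^3b\le\epsilon$.

Now let $i\ge1$, and choose the sign of $a=a_i$ so that $\|a-\beta\|\le r$. This does not affect $J_i$. We have
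$$J_i^{-1}\beta=\beta-(1-r)(a^\top\beta)a,\qquad\|J_i^{-1}\beta\|\le\sqrt2\,r,\qquad a^\top\beta'\ge\frac{7}{8\sqrt2}>0.6.$$
In case (b), $\beta$ is the sum of $\|J_i^{-1}\beta\|\beta'$ and a multiple of $a$. Its sup-norm distance from the span of $a$ and the columns of $Z_i$ is thus at most $14\sqrt2\,L^3b\le\epsilon$.

In case (a), choose the sign of $\hat u_i$ so that $\|\hat u_i-\beta'\|\le2/L$. For a unit vector $w$ with $a^\top w\ge1/2$, the vector $J_iw$ is a positive multiple of
$$a+r\,\frac{(I-aa^\top)w}{a^\top w}.$$
This expression has norm at least one and is $Cr$-Lipschitz in $w$. Therefore the unit vector along $J_i\hat u_i$ is within $Cr/L$ of $\beta$. After truncation and normalization, the distance is at most $r/2$. This proves the claim.

If $M$ is accurate, then $\pm a_M$ itself is within $\epsilon$ of $\beta$. So, with probability at least $1-Ln^{-2}\ge1-1/n$, some $x$ satisfies $\|\beta-Vx\|_\infty\le\epsilon$.

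Finally, at most $s_0$ coordinates have $|\beta_j|>\epsilon$. One of the $s_0+1$ disjoint spanners contains none of them, and $|(Vx)_j|\le2\epsilon$ for each of its rows. Any row that is never removed is a combination of these at most $L^9$ rows, with coefficients in $[-2,2]$. Hence every $j\notin\hat{\mathcal A}$ has $|\beta_j|\le(4L^9+1)\epsilon<\tau$. ∎

**Proof of Theorem 2.** We hide the effect of one predictor in rapid oscillations along a direction that the sample cannot identify.

*Directions.* We need a unit vector $v$ and a nonempty family $\mathcal U$ of unit vectors orthogonal to $v$, all supported on the first $\lfloor p/2\rfloor$ coordinates. Each pair $v,u$ must together use at most $s-1$ coordinates, and
$$|u^\top u'|\le1/2\quad(u\ne u'),\qquad|\mathcal U|\ge e^{cH}/2.$$

For the first assertion, take $v=e_1$ and $k=s-2$. From the other available coordinates, form $k$ groups of equal size $q\ge\max\{16,p/(4s)\}$. Let $u$ have one entry $k^{-1/2}$ in each group. A given $u$ shares at least $k/2$ positions with at most $2^kq^{k/2}$ such vectors. Greedy selection gives $|\mathcal U|\ge q^{k/4}$.

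For the second assertion, take $k=\lfloor(s-1)/2\rfloor$ and let $v$ be constant on the first $2k$ coordinates. Let $u=(z,-z)/\sqrt{2k}$ with $z\in\{\pm1\}^k$. Hoeffding's inequality and greedy selection give $|\mathcal U|\ge e^{k/8}/2$.

Set
$$\delta=4L\tau,\qquad r=L\delta,\qquad B=4Lr\le1,\qquad h=B^{1/\alpha}/4.$$
For $u\in\mathcal U$ and $j>\lfloor p/2\rfloor$, define
$$w_u=\sqrt{1-r^2}\,v+ru,\qquad\beta_{u,j}=\sqrt{1-\tau^2}\,w_u+\tau e_j.$$
In the second construction, every nonzero entry on the support of $v$ is at least $1/(2\sqrt s)\ge\tau$.

*An oscillating perturbation.* Let $\mathcal K(y)=(\cos y-\cos2y)/(\pi y^2)$. Its Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$, and $\|\mathcal K\|_\infty=3/(2\pi)<1/2$. For $|a|\le1/2$, put
$$D_a(y)=\operatorname{sign}(y+a)-\operatorname{sign}(y),\qquad\psi_a=D_a-\mathcal K*D_a.$$
Since $\|D_a\|_1\le1$, we have $\|\mathcal K*D_a\|_\infty\le1/2$. Thus $\operatorname{sign}(y)+\psi_a(y)$ has the sign of $y+a$ and modulus in $[1/2,3/2]$. The Fourier transform of $\psi_a$ is bounded by one and vanishes on $[-1,1]$. Consequently, for any normal variable $W$ with variance $\sigma^2\ge1$,
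$$|E\psi_a(W)|\le\frac1{2\pi}\int_{|\omega|>1}e^{-\sigma^2\omega^2/2}\,d\omega\le e^{-\sigma^2/2}.\tag{A.13}$$

*The models.* Write $t=v^\top x$, $y_u=w_u^\top x/\delta$ and $a_j=[\tau x_j/(\delta\sqrt{1-\tau^2})]_{1/2}$. Define
$$f_*=\tfrac14\operatorname{sign}(t)\min(1,|t|)^{1/\alpha}\,\mathbf 1(|t|>B),\qquad f_{u,0}=f_*+h\operatorname{sign}(y_u)\,\mathbf 1(|t|\le B),$$
$$\Delta_u=h\,\psi_{a_j}(y_u)\,\mathbf 1(|t|\le B),\qquad f_{u,j}=f_{u,0}+\Delta_u.$$
Then $\frac18\min(1,|t|)^{1/\alpha}\le|f_{u,j}|\le3/8$ almost everywhere, which implies C3.

The sign of $f_{u,j}$ agrees with that of $\beta_{u,j}^\top x$ whenever $|u^\top x|\le L$ and $|x_j|\le L$. The regression function $|f_{u,j}|\operatorname{sign}(\beta_{u,j}^\top x)$ therefore satisfies C2 and C3. Its $n$-sample law is within total variation $4ne^{-L^2/2}$ of the law under $f_{u,j}$.

Let $P_0$ and $P_j$ be the uniform mixtures over $u$ of the $n$-sample laws under $f_{u,0}$ and $f_{u,j}$. Put $\chi=B^{1+2/\alpha}$. Since $B\le L^4\tau$, (2.5) gives $n\chi\le H/L^3$. Direct calculation gives $E\Delta_u^2\le\chi$. It also shows that each one-observation law has chi-square divergence at most $\chi$ from the law under $f_*$.

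For $u\ne u'$, condition on $v^\top X$, $u^\top X$ and $X_j$. Then $y_{u'}$ is normal with variance at least $3L^2/4$, so (A.13) gives
$$|E\Delta_u\Delta_{u'}|\le e^{-3L^2/8}.\tag{A.14}$$

*Comparing the mixtures.* We show that $\mathrm{TV}(P_0,P_j)\le L^{-1/2}$. If $H\le L^2$, the one-observation divergence of $f_{u,j}$ from $f_{u,0}$ is at most $2\chi$. Pinsker's inequality then gives $\mathrm{TV}(P_0,P_j)\le\sqrt{n\chi}\le L^{-1/2}$.

If $H>L^2$, pass from $P_0$ to $P_j$ by changing the law of one observation at a time, keeping $u$ common to all observations. At any one change, let $\pi_u$ be the posterior probability of $u$ given the other $n-1$ observations. Let $\ell_u$ be their likelihood ratio with respect to $f_*$. Then
$$E\sum_u\pi_u^2\le E\max_u\pi_u=\frac{E_*\max_u\ell_u}{|\mathcal U|}\le\frac{(\sum_uE_*\ell_u^2)^{1/2}}{|\mathcal U|}\le\frac{e^{n\chi/2}}{|\mathcal U|^{1/2}}\le n^{-5}.$$
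The total variation caused by this change is $\frac12E|\sum_u\pi_u\Delta_u(X)|$, with $X$ independent of the posterior. By the Cauchy–Schwarz inequality and (A.14), it is at most $\frac12(n^{-5}+e^{-3L^2/8})^{1/2}$. Summing over the $n$ changes proves the bound.

Under $P_0$, some $j>\lfloor p/2\rfloor$ is selected with probability at most $2d/p$. For this $j$ and some $u$, the admissible model with direction $\beta_{u,j}$ selects $j$ with probability at most
$$2d/p+L^{-1/2}+4ne^{-L^2/2}.$$
Since $j\in\mathcal A_\tau$ in that model, the theorem follows. ∎

**Proof of Proposition 1 and the claims in Example 2.** Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $t>0$,
$$E\{W\operatorname{sign}(t+W)\}=2\varphi(t),\qquad E\{W\mathbf 1(-t<W<0)\}=\varphi(t)-\varphi(0).$$
These identities give $E\{WF(t,W)\}=0$. Moreover, $\min(t^2,1)/10\le|F|\le1/2$ almost everywhere, and
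$$EF(t,W)=\frac{\min(t^2,1)}{10}\cdot\frac{2\Phi(t)-1}{1-e^{-t^2/2}}\ge\frac{\min(t^2,1)}{20}.$$
Both models therefore satisfy C3 for $\alpha\le1/2$.

Let $\ell_u$ now be the one-observation likelihood ratio of $f_u$ to $f_0$. Given $X_1$, the Hermite expansion of $f_u-f_0$ in $u^\top X$ starts at degree two. Hence
$$|E_0(\ell_u-1)(\ell_{u'}-1)|=\Big|E\frac{(f_u-f_0)(f_{u'}-f_0)}{1-f_0^2}\Big|\le(u^\top u')^2.$$
Project the centered mixture likelihood ratio onto sums of functions of at most $D$ observations. By the Hoeffding decomposition, the squared norm of the projection is at most
$$\sum_{i=1}^D\binom ni\,E(u^\top u')^{2i},$$
where $u$ and $u'$ are independent.

Put $k=s-1$, and let $O$ be the size of the overlap of their supports. The factorial moments of $O$ are at most one, since $k^2\le p-1$. Thus $EO^i\le i^i$. Given $O$, the variable $k\,u^\top u'$ is a sum of $O$ independent signs, so
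$$E(u^\top u')^{2i}\le(2i-1)!!\,i^ik^{-2i}.$$
The squared norm is therefore at most $\sum_{i\ge1}(2nD/k^2)^i\le4nD/k^2$. The Cauchy–Schwarz inequality completes the proof. ∎
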